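# A Square-Root Law for Sound Verification of Deployed Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed neural network may evaluate its inner products in any order. Szász, Bánhelyi and Jelasity cover all orders by allowing a relative error $\Delta$ in every weight and propagating these errors forward. We ask how close any polynomial-time verifier can come to the exact worst case of this error model. We answer the question for deep linear networks, with the precision given as part of the input and without underflow or overflow. *For depth $L\ge4$ and $\alpha\ge1$, and assuming $\mathrm P\ne\mathrm{NP}$, the best achievable ratio between the certified error and the exact worst-case error at level $\alpha\Delta$ is $\Theta(t)\exp(\Theta(t^2))$, where $t=\sqrt L/\alpha$.* Thus efficient verification costs $\frac12\log_2L\pm O(1)$ bits of precision relative to the exact analysis of the model, whatever the width. A semidefinite program attains the upper bound. The lower bound is realized by actual round-to-nearest executions, so it also binds verifiers that do not use backward error. In contrast, forward propagation can be too wide by a factor of $n^{(L-3)/2}/(2L)$ at width $n$. For ReLU networks of depth five, no constant ratio is achievable at any fixed $\alpha$ unless $\mathrm P=\mathrm{NP}$.

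## 1 Introduction

A certificate for a deployed network has to cover every expression tree that the environment might use. Szász et al. [1] achieve this in two steps. They first use Higham's backward error bound [3] to replace each weight $\theta$ by the interval $\theta[1-\Delta,1+\Delta]$. They then enclose the outputs of the resulting interval network by forward propagation. Their central propositions concern deep linear networks, and ReLU networks are reduced to this case by linear relaxation.

The first step fixes an error model, and the second over-approximates it. Here, we study how much of the second loss can be removed. The authors of [1] probe the slack of their method by rescaling $\Delta$, and they suggest backsubstitution as a refinement. We turn the rescaling into a measure of tightness: we compare a verifier that runs at level $\Delta$ with the *exact* analysis at level $\alpha\Delta$. Removing one bit of precision roughly doubles $\Delta$, so $\log_2\alpha$ counts the bits that the verifier wastes.

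For linear networks, the answer depends only on $\sqrt L/\alpha$. The square root has the same origin in both directions. The upper bound gives each layer a random sign and applies Parseval's identity. The lower bound makes rounding errors steer a random walk, whose outcome is almost decided once the bias exceeds $1/\sqrt L$.

Our contributions are as follows. They all exclude underflow and overflow and treat the precision as part of the input.

- We give a polynomial-time sound verifier for deep linear networks whose error bound is at most the exact worst-case error at level $5\sqrt L\,\Delta$. For every $\alpha\ge1$, we bound its ratio to the worst case at level $\alpha\Delta$ (Proposition 1).
- We prove a lower bound of the same form for every polynomial-time sound verifier, assuming $\mathrm P\ne\mathrm{NP}$ (Propositions 2 and 3, Theorem 1).
- We show that no such guarantee is possible for ReLU networks unless $\mathrm P=\mathrm{NP}$ (Proposition 4).
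- We show that forward propagation and term-by-term convex relaxations both incur losses that grow with the width (Propositions 5 and 6).

## 2 Related Work

Order-dependent backdoors were constructed in [2], and the verifiers of [1] were designed to withstand them. Under round-to-nearest, $\Delta$ can be reduced by a factor of about two [4]. This changes the model but leaves the propagation problem as it is. Other recent methods bound numerical deviations with Lipschitz estimates [5] or zonotopes [6]. We are not aware of an approximation guarantee for any of these methods.

Our semidefinite program is of a standard kind. It is related to the scaling bounds of robust control [7] and to relaxations for neural networks [8, 9]. The closest guarantee we know is due to Wang, Prakriya and Jha [10]. They use Grothendieck's inequality to approximate the formal Lipschitz constant of *two-layer* networks, and they extend the program to more layers without a ratio.

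On the hardness side, Coxson and DeMarco [11] rule out approximation schemes for the stability margin of an interval matrix. Fu [12] shows that the real structured singular value of a general feedback system is inapproximable. Neither result gives a dependence on depth for feedforward systems. Verification of ReLU networks is NP-hard already in real arithmetic [13], and Proposition 4 is in that tradition.

We borrow several ideas. The upper bound combines Krivine's rounding [14, 15] with color coding [17]. Multilinear Grothendieck inequalities in which each variable is shared by two factors go back to Blei [16]. The lower bound adapts the Order3 detector of [2], the Max-Cut reduction of [15], and amplification by majority [18]. The examples in Section 5 are instances of the wrapping effect [20] and of a convex relaxation barrier in the sense of [21].

## 3 Background: Executions, Soundness, Tightness

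A *deep linear network* of depth $L$ has inputs in layer $0$ and one output neuron in layer $L$. Each neuron computes an inner product of its weights with values from earlier layers. Biases are weights on a constant input. The input ranges over a box $X$, and $f(x)$ denotes the exact output.

**Floating-point.** We use binary arithmetic with $p$ significant bits, and we assume that the weights are representable. Let $n$ be the largest fan-in. As in [1], we set
$$\mu=2^{1-p},\qquad \Delta=\frac{n\mu}{1-n\mu},\qquad\text{assuming } n\mu<1 .$$
In a *floating-point execution*, every neuron evaluates its inner product along an expression tree of its own.

**The error model.** A *$D$-execution* multiplies the weight of each connection $j$ by a factor $1+\delta_j$ with $|\delta_j|\le D$, and then computes exactly. Let $f_\delta(x)$ be its output, and define
$$\operatorname{err}(D)=\max\{|f_\delta(x)-f(x)| : x\in X,\ |\delta_j|\le D\text{ for all }j\}.$$
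By [1, Proposition 1], every floating-point evaluation of $\sum_i\theta_ix_i$ equals $\sum_i\theta_ix_i(1+\delta_i)$ for some $|\delta_i|\le\Delta$. Hence **every floating-point execution is a $\Delta$-execution**.

**Verifiers.** A verifier receives the network, the box and $p$, and returns an error bound $r$. Numbers are written as binary fractions, and $p$ is written in unary. If a method returns an interval at a single input $x$, then $r$ is the distance from $f(x)$ to the farther endpoint. The verifier is

- *practically sound* if every floating-point execution at a representable $x\in X$ ends within $r$ of $f(x)$;
- *backward sound* if $r\ge\operatorname{err}(\Delta)$;
- *$(\alpha,\rho)$-tight* if $r\le\rho\cdot\operatorname{err}(\alpha\Delta)$ on every instance.

Backward soundness implies practical soundness, and both verifiers of [1] are backward sound.

## 4 The Limits of Efficient Verification

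**Assumptions.** No underflow or overflow occurs. Networks are linear except in Section 4.4. The lower bounds use only round-to-nearest, with any rule for ties. Throughout, $\alpha\ge1$ and
$$t=\sqrt L/\alpha .$$
Appendix A contains the proofs that are not given here.

### 4.1 A Semidefinite Verifier

For a connection $j$, let $\ell(j)$ be the layer of the neuron it enters. Let $z_j$ be its unperturbed weight times the current value of its source, and let $w_j=\delta_jz_j$ be the error it introduces. The value of a neuron is the sum of $z_j+w_j$ over its incoming connections.

Write the input as $x_a=\bar x_a\xi_0+\varrho_a\xi_a$, where $\bar x_a$ and $\varrho_a$ are the center and radius of $X$ in coordinate $a$, $\xi_0=1$, and $|\xi_a|\le1$. Multiplying out the exact weights gives matrices $A,M$ and a vector $c$ such that
$$z=A\xi+Mw,\qquad f_\delta(x)-f(x)=c^\top w,\qquad M_{ji}=0\text{ unless }\ell(i)<\ell(j).\tag{1}$$
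For fixed $\delta$, the error is linear in $\xi$. Its largest absolute value is therefore unchanged if $\xi_0$ also ranges over $[-1,1]$, and we allow this from now on.

We relax (1) by replacing scalars with Euclidean vectors:
$$R=\max\Big\|\sum_jc_j\mathbf w_j\Big\|\quad\text{subject to}\quad\|\boldsymbol\xi_a\|\le1,\quad\|\mathbf w_j\|\le\Delta\|\mathbf z_j\|,\tag{2}$$
where $\mathbf z_j=\sum_aA_{ja}\boldsymbol\xi_a+\sum_iM_{ji}\mathbf w_i$. After squaring, the objective and the constraints are linear in the Gram matrix of the $\boldsymbol\xi_a$ and $\mathbf w_j$. So $R^2$ is the value of a semidefinite program. Scalar solutions are feasible, which gives $R\ge\operatorname{err}(\Delta)$.

**Lemma 1** (Krivine [14]; see also [15])**.** *Let $K=\pi/(2\ln(1+\sqrt2))<1.783$. For finite families of vectors $(u_i)$ and $(v_j)$ of norm at most one, there are jointly distributed random signs $U_i,V_j$ with $\mathbb E[U_iV_j]=\langle u_i,v_j\rangle/K$ for all $i,j$.*

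The usual statement is for unit vectors. To reduce to it, pad the two families in two different new coordinates.

**Lemma 2.** *Split the layers $1,\dots,L$ into $B$ blocks of at most $b$ consecutive layers. Then every system of the form (1) satisfies*
$$R\le\big((1+\varphi)^B-1\big)\operatorname{err}(\alpha\Delta),\qquad\text{where}\quad\varphi=e^{-1/2}\sum_{k=1}^{b}\Big(\frac{K\sqrt{eb}}{\alpha}\Big)^k .$$

The blocks occur only in the analysis, so one verifier serves all values of $\alpha$.

**Proposition 1.** *There is a polynomial-time backward sound verifier for deep linear networks such that, for every $\alpha\ge1$,*
$$r\le5t\cdot\operatorname{err}(\alpha\Delta)\quad\text{if }t\le\tfrac15,\qquad r\le e^{50t^2}\operatorname{err}(\alpha\Delta)\quad\text{if }t>\tfrac15 .$$
*In particular, $\operatorname{err}(\Delta)\le r\le\operatorname{err}(5\sqrt L\,\Delta)$.*

### 4.2 Networks That Saturate

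For the lower bounds, we need networks in which actual rounding errors do almost as much damage as the much larger errors of level $\alpha\Delta$. We build them from two components.

**Parameters.** Fix $L$ and $\alpha$. Let $\beta$ be the power of two in $(1/(80\alpha),1/(40\alpha)]$. Let $h\ge8$ be a power of two, large enough that $n=2h+2$ is the largest fan-in of the network being built. Take the least $p$ with $n\mu\le10^{-6}/(\alpha L)$, and put $\Omega=2^{p+1}$ and $D=\alpha\Delta$. Then
$$p=O(\log(n\alpha L)),\qquad D\le2\cdot10^{-6}/L,\qquad(1+D)^{2L}\le1.01 .\tag{3}$$

**The switch** has two layers. The first makes $n$ copies of a neuron $y$, each with weight $1$. The second combines these copies with the weights
$$\frac\beta h\,\big(\Omega,\ -\Omega,\ \underbrace{1,\dots,1}_{h},\ \underbrace{-1,\dots,-1}_{h}\big).$$
Its exact output is $0$.

**Lemma 3.** *(i) For each sign $\sigma$, there is an expression tree with which the switch returns exactly $\sigma\beta y$ for every representable $y$. (ii) In every $D$-execution, the switch returns $\gamma y$ for some $|\gamma|\le1$.*

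**The board** imitates a Galton board with an odd number $T$ of rows. It has neurons $y_{s,i}$ for $0\le i\le s\le T$, where $y_{0,0}=y$ is its input. For $s<T$, each $y_{s,i}$ feeds its own switch, with output $g_{s,i}$. It also feeds two consecutive identity neurons, with output $\bar y_{s,i}$. The next row is
$$y_{s+1,i}=\tfrac12\bar y_{s,i}-\tfrac12g_{s,i}+\tfrac12\bar y_{s,i-1}+\tfrac12g_{s,i-1},$$
where terms with indices out of range are omitted. The output is $\sum_i\operatorname{sign}(2i-T)\,y_{T,i}$. The board has depth $3T+1$, which we require to be at most $L$.

Let $\tau$ be the expected sign of a sum of $T$ independent random signs of mean $\beta$.

**Lemma 4.**

1. *The exact output of the board is $0$. In every $D$-execution, its output has absolute value at most $(1+D)^{4T+1}|y|$.*
2. *For each sign $\sigma$ and each representable $y$, some floating-point execution returns $(\sigma\tau+\varepsilon)y$ with $|\varepsilon|\le3L\Delta$.*
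3. *We have $\tau\ge1-2e^{-\beta^2T/2}$. If $\beta^2T\le1$, then also $\tau\ge\beta\sqrt T/3$.*

Thus the model at level $\alpha\Delta$ can do little more than move all the mass to one side. Actual rounding errors nearly achieve this once $T$ is a large multiple of $\alpha^2$. A single board already limits every verifier, however slow.

**Proposition 2.** *Let $L\ge4$. If a practically sound verifier is $(\alpha,\rho)$-tight on deep linear networks of depth $L$, then $\rho\ge\min(t,1)/800$.*

For the computational bound, we use boards to choose the sides of a cut. We rely on Håstad's $17/16-\epsilon$ hardness result [19] in the following form. Given a multigraph with maximum cut size $\mathrm{OPT}$ and a number $\kappa>0$, it is NP-hard to distinguish
$$\mathrm{OPT}\le\kappa\qquad\text{from}\qquad\mathrm{OPT}\ge1.0624\,\kappa .\tag{4}$$

**Proposition 3.** *Fix $L$ and $\alpha$ such that $N=\lfloor t^2/(5\cdot10^5)\rfloor\ge1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time practically sound verifier is $(\alpha,1.02^N)$-tight on deep linear networks of depth $L$. This holds even for a single input point and $p=O(\log n)$. For backward sound verifiers, the constant $5\cdot10^5$ can be replaced by $100$.*

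### 4.3 Putting It Together

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ such that the following holds on deep linear networks of any depth $L\ge4$, for every $\alpha\ge1$.*

1. *Some polynomial-time backward sound verifier is $(\alpha,\,C_0te^{C_0t^2})$-tight.*
2. *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time practically sound verifier is $(\alpha,\,c_0te^{c_0t^2})$-tight.*

*Proof.* Part 1 follows from Proposition 1 with $C_0=50$. For part 2, use Proposition 2 if $t<708$. If $t\ge708$, use Proposition 3, where $1.02^N\ge\exp(10^{-8}t^2)$. A sufficiently small $c_0$ works in both ranges. □

Two points on this curve deserve mention, both under $\mathrm P\ne\mathrm{NP}$. At $\alpha=1$, the best approximation ratio is $2^{\Theta(L)}$ for large $L$. At the other end, ratio $\rho=1$ is achievable with $\alpha=5\sqrt L$ but not with $1\le\alpha\le\sqrt L/708$. For backward sound verifiers, it is not achievable with $1\le\alpha\le\sqrt L/10$. This is the cost of $\frac12\log_2L\pm O(1)$ bits.

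### 4.4 ReLU Networks

Suppose that we have bounds on the pre-activations that hold in all $\Delta$-executions. As in [1], we can replace each unstable ReLU by a fixed multiple of its argument plus a new bounded variable, and each stable ReLU by its linear piece. Treating the new variables as inputs gives a system of the form (1). Proposition 1 then bounds the rounding error of this *relaxed* network, with the same guarantee.

A guarantee relative to the ReLU network itself is impossible, because a ReLU saturates in one layer. Below, executions and $\operatorname{err}$ are defined as before, with a ReLU applied after every neuron.

**Proposition 4.** *Fix any $\alpha\ge1$ and $\rho>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time practically sound verifier is $(\alpha,\rho)$-tight on ReLU networks of depth five.*

## 5 Comparison with Propagation Methods

The bounds above do not involve the width. We now show that the simpler methods lack this property.

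**Forward propagation.** Let $n$ be a power of four, and let $H$ be an orthogonal Hadamard matrix of order $n$, with entries $\pm n^{-1/2}$. Consider the network with the single input $x=1$ whose weight matrices are a column of $H$, then $L-2$ copies of $H$, and finally a row of $H$.

**Proposition 5.** *Let $L\ge3$. On this network, both FPSoundIBP and FPSoundSymbolic of [1] return $r\ge\Delta n^{(L-2)/2}$, whereas $\operatorname{err}(D)\le2LD\sqrt n$ whenever $LD\sqrt n\le1$. Hence $(\alpha,\rho)$-tightness of either method at width $n$ requires $\alpha\rho\ge n^{(L-3)/2}/(2L)$.*

For example, take binary64, $n=1024$ and $L=11$. Both methods return $r\ge8$ for an output of absolute value at most one. No execution errs by more than $2\cdot10^{-10}$, and Proposition 1 certifies $3\cdot10^{-9}$. So a very wide output, which [1] treats as a warning sign, can also come from a perfectly conditioned network.

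**Backsubstitution.** Call a verifier *termwise* if it is no tighter than the following relaxation. For each $j$, the condition $|w_j|\le\Delta|z_j|$ is replaced by $(z_j,w_j)\in Q_j$, where $Q_j$ is the convex hull of the pairs that occur in $\Delta$-executions. Then $|c^\top w|$ is maximized subject to (1). This covers backsubstitution with linear bounds on each $w_j$ in terms of $z_j$.

**Proposition 6.** *Let $k$ be a power of four. If a termwise verifier is $(\alpha,\rho)$-tight on deep linear networks of depth four and width $2k$, then $\alpha^2\rho\ge\sqrt k/4$.*

## 6 Conclusions and Limitations

For deep linear networks, and assuming $\mathrm P\ne\mathrm{NP}$, we determined how closely an efficient verifier can follow the backward error model. The loss due to width can be removed entirely, while a loss governed by $\sqrt L/\alpha$ cannot.

The guarantee is relative to the error model. On a particular network, the actual floating-point error may be far smaller than $\operatorname{err}(\Delta)$. The semidefinite program has one vector per connection, and we have not implemented it. Its purpose is to show what polynomial time allows.

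The lower bounds are worst-case statements with unoptimized constants. They let the precision grow logarithmically with the fan-in, and they let different neurons use different expression trees. They need not apply to trained networks or to environments that impose one order on a whole layer.

## A Proofs

### Proof of Lemma 2

**Step 1: the error as a sum over chains.** A *chain* is a tuple $\pi=(a;j_1,\dots,j_k)$ with $k\ge1$ and $\ell(j_1)<\dots<\ell(j_k)$. Its coefficient is
$$C_\pi=A_{j_1a}M_{j_2j_1}\cdots M_{j_kj_{k-1}}c_{j_k}.$$
Repeated substitution of $w_j=\delta_jz_j$ in (1) gives
$$c^\top w=\sum_\pi C_\pi\,\xi_a\,\delta_{j_1}\cdots\delta_{j_k}.$$
For a nonempty set $S$ of layers, let $P_S(\xi,\delta)$ be the part of this sum over the chains whose set of layers is $S$.

Take $\xi$ and $\eta$ with entries in $[-1,1]$, and signs $\epsilon_1,\dots,\epsilon_L$. The choice $\delta_j=\alpha\Delta\,\epsilon_{\ell(j)}\eta_j$ produces the error
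$$\sum_S(\alpha\Delta)^{|S|}P_S(\xi,\eta)\prod_{\ell\in S}\epsilon_\ell .$$
Averaging its square over uniform independent signs yields
$$\sum_S(\alpha\Delta)^{2|S|}P_S(\xi,\eta)^2\le\operatorname{err}(\alpha\Delta)^2 .\tag{5}$$

**Step 2: the relaxation as a sum over chains.** Assume $R>0$, and take an optimal solution of (2). Put
$$u_a=\boldsymbol\xi_a,\qquad v_j=\frac{\mathbf z_j}{\|\mathbf z_j\|},\qquad u_j=\frac{\mathbf w_j}{\Delta\|\mathbf z_j\|},$$
with $u_j=v_j=0$ if $\mathbf z_j=0$. Let $v_*$ be the unit vector in the direction of $\sum_jc_j\mathbf w_j$. All these vectors have norm at most one, and
$$\|\mathbf z_j\|=\sum_aA_{ja}\langle u_a,v_j\rangle+\Delta\sum_iM_{ji}\|\mathbf z_i\|\langle u_i,v_j\rangle,\qquad R=\Delta\sum_jc_j\|\mathbf z_j\|\langle u_j,v_*\rangle .$$
Repeated substitution now gives
$$R=\sum_\pi\Delta^kC_\pi\Gamma_\pi,\qquad\Gamma_\pi=\langle u_a,v_{j_1}\rangle\langle u_{j_1},v_{j_2}\rangle\cdots\langle u_{j_k},v_*\rangle .\tag{6}$$
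The *profile* of a set of layers is the vector $\mathbf k=(k_1,\dots,k_B)$ that counts its elements in each block. Let $R_{\mathbf k}$ be the part of (6) over the chains whose layer set has profile $\mathbf k$.

**Step 3: rounding one profile.** Fix a profile $\mathbf k\ne0$ that occurs, and put $k=\sum_\nu k_\nu$. Deal the colors $1,\dots,k$ to the blocks in order, so that block $\nu$ receives $k_\nu$ consecutive colors. Color each layer independently and uniformly from the colors of its block. Layers in blocks with $k_\nu=0$ stay uncolored.

Call $S$ *good* if it has profile $\mathbf k$ and its $i$-th smallest element has color $i$ for every $i$. Each set with profile $\mathbf k$ is good with probability
$$q=\prod_{k_\nu\ge1}k_\nu^{-k_\nu}.$$
Let $Z$ be the number of sets with profile $\mathbf k$. Since $\binom bi\le b^i/i!$ and $i^i/i!\le e^{i-1}$ for $i\ge1$,
$$Z/q\le\prod_{k_\nu\ge1}e^{-1}(eb)^{k_\nu}.\tag{7}$$

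Independently of the coloring, draw $k$ independent copies $(U^1,V^1),\dots,(U^k,V^k)$ of the signs of Lemma 1. Use the family of all $u_a$ and $u_j$, and the family of all $v_j$. Define $U^{k+1}_j=\langle u_j,v_*\rangle\in[-1,1]$. Set $\xi_a=U^1_a$. Set $\eta_j=V^i_jU^{i+1}_j$ if layer $\ell(j)$ has color $i$, and $\eta_j=0$ if it is uncolored.

For a chain whose layer set is good,
$$\xi_a\eta_{j_1}\cdots\eta_{j_k}=(U^1_aV^1_{j_1})(U^2_{j_1}V^2_{j_2})\cdots(U^k_{j_{k-1}}V^k_{j_k})\,U^{k+1}_{j_k}.$$
The brackets are independent, so the expectation of this product, given the coloring, is $K^{-k}\Gamma_\pi$. Therefore
$$\mathbb E\sum_{S\text{ good}}P_S(\xi,\eta)=q\,(K\Delta)^{-k}R_{\mathbf k}.$$

Let $Y$ be the number of good sets. By Cauchy–Schwarz and (5), the sum inside the expectation has absolute value at most $\sqrt Y(\alpha\Delta)^{-k}\operatorname{err}(\alpha\Delta)$. Also, $\mathbb E\sqrt Y\le\sqrt{qZ}$. With (7), we obtain
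$$|R_{\mathbf k}|\le\Big(\frac K\alpha\Big)^k\sqrt{\frac Zq}\;\operatorname{err}(\alpha\Delta)\le\operatorname{err}(\alpha\Delta)\prod_{k_\nu\ge1}e^{-1/2}\Big(\frac{K\sqrt{eb}}\alpha\Big)^{k_\nu}.$$

**Step 4: summation.** The sum of the last product over all nonzero $\mathbf k\in\{0,\dots,b\}^B$ is $(1+\varphi)^B-1$. □

### Proof of Proposition 1

We first compute a rational $r$ with $R\le r\le1.1R$ in polynomial time. Going through the layers in order, call $j$ *live* if row $j$ of $A$ is nonzero or $M_{ji}\ne0$ for some live $i$. Every other connection has $\mathbf z_j=\mathbf w_j=0$ in all feasible solutions, and we delete it. If $c_j=0$ for all live $j$, return $r=0$.

Otherwise, choose pairwise orthogonal vectors with $\|\boldsymbol\xi_a\|^2=1/2$ and, recursively, $\|\mathbf w_j\|^2=\Delta^2\|\mathbf z_j\|^2/2>0$. Their Gram matrix is positive definite and has polynomial bit length. It satisfies all constraints strictly and has a positive objective value. Induction over the layers bounds every feasible Gram matrix by $2^{\mathrm{poly}}$. So the feasible set is bounded by $2^{\mathrm{poly}}$ and contains a known ball of radius $2^{-\mathrm{poly}}$, and $R^2\ge2^{-\mathrm{poly}}$. The ellipsoid method [22] therefore supplies the required $r$. Backward soundness follows from $R\ge\operatorname{err}(\Delta)$.

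If $b\le\alpha^2/25$, then $K\sqrt{eb}/\alpha<0.59$, and summing the geometric series gives
$$\varphi\le4.4\sqrt b/\alpha\le0.88 .$$
We apply Lemma 2 in three cases.

- If $t\le1/5$, take $b=L$ and $B=1$. Then $1.1\varphi\le5t$.
- If $t>1/5$ and $\alpha\ge5$, take $b=\lfloor\alpha^2/25\rfloor\ge\alpha^2/50$ and $B=\lceil L/b\rceil\le50t^2+1\le75t^2$. Then $1.1\cdot1.88^B\le e^{2.4t^2}e^{47.4t^2}\le e^{50t^2}$.
- If $\alpha<5$, which forces $t>1/5$, take $b=1$ and $B=L$. Then $\varphi=K/\alpha\le9/\alpha^2$, so $1.1(1+\varphi)^L\le1.1e^{9t^2}\le e^{50t^2}$. □

### Proof of Lemma 3

(i) Put $a=\beta y/h$. All products are exact, because the weights are signed powers of two. The summands are $\Omega a$, $-\Omega a$, and $h$ copies each of $a$ and $-a$.

Suppose $a\ne0$, and let $2^s\le|\Omega a|<2^{s+1}$. The next representable number above $|\Omega a|$ is at distance $2^{s+1-p}$, while $|a|<2^{s-p}$. Hence $-\Omega a-a$ rounds to $-\Omega a$.

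Add the copies of $-a$ to $-\Omega a$ one at a time, and then add $\Omega a$. The result is $0$. Add to it the sum of the copies of $a$, computed exactly along a balanced tree. This returns $ha=\beta y$. Exchanging signs gives $-\beta y$. The case $a=0$ is immediate.

(ii) Let $\theta_i$ be the weights of the second layer. Then $\gamma=\sum_i\theta_i(1+\delta_i)(1+\delta_i')$. Each product $(1+\delta_i)(1+\delta_i')$ lies within $2D$ of $1+D^2$, and $\sum_i\theta_i=0$. Using $n\mu=8(h+1)/\Omega$, we get
$$|\gamma|\le2D\sum_i|\theta_i|=\frac{4\alpha\Delta\beta(\Omega+h)}h=32\alpha\beta\,\frac{(1+1/h)(1+h/\Omega)}{1-n\mu}\le40\alpha\beta\le1 .\qquad\square$$

### Proof of Lemma 4

1\. In exact arithmetic, $y_{T,i}=\binom Ti2^{-T}y$, so the output is $0$ by symmetry.

In a $D$-execution, let the switch of $y_{s,i}$ have gain $\gamma$. The two coefficients with which $y_{s,i}$ enters the next row differ from $(1-\gamma)/2$ and $(1+\gamma)/2$ by at most $((1+D)^3-1+D)/2$ each. Since $|\gamma|\le1$, their absolute values sum to at most
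$$(1+D)^3+D\le(1+D)^4 .$$
Thus $\sum_i|y_{s,i}|$ grows by a factor of at most $(1+D)^4$ per row. The output neuron contributes one more factor $1+D$.

2\. Give every switch the gain $\sigma\beta$, by Lemma 3(i). The identity neurons are exact, and the remaining neurons obey the backward error bound. Hence $y_{s,i}$ enters the next row with coefficients
$$\tfrac12\big((1+\delta)\mp\sigma\beta(1+\delta')\big)=\tfrac12(1\mp\sigma\beta)(1+\delta''),\qquad|\delta''|\le\Delta\frac{1+\beta}{1-\beta}\le2\Delta .$$
Expand the output over the $2^T$ paths through the board. Each path contributes $y$ times its final sign, times its probability under the walk with bias $\sigma\beta$, times an error factor. This factor differs from $1$ by at most $(1+2\Delta)^{T+1}-1\le3L\Delta$. Without the error factors, the sum is $\sigma\tau y$.

3\. The first bound is Hoeffding's inequality. For the second, view $\tau$ as a function of $\beta$, with $\tau(0)=0$. Its derivative is $T$ times the probability that $T-1$ of the signs sum to zero:
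$$\tau'(\beta)=T\binom{T-1}{(T-1)/2}2^{-(T-1)}(1-\beta^2)^{(T-1)/2}\ge\frac T{\sqrt{2T}}\Big(1-\frac{\beta^2T}2\Big).$$
This is at least $\sqrt T/3$ when $\beta^2T\le1$. Integration gives the claim. □

### Proof of Proposition 2

Suppose first that $t\le1$. Let $T$ be the largest odd number with $3T+1\le L$, so that $T\ge L/9$. Take one board with input $1$, padded to depth $L$ with identity neurons.

We have $\beta^2T\le1$, so Lemma 4 gives $\tau\ge t/720$. Also, $3L\Delta\le6\cdot10^{-6}/\alpha\le6\cdot10^{-6}t$. Practical soundness therefore forces
$$r\ge(1/720-6\cdot10^{-6})\,t .$$
On the other hand, $\operatorname{err}(\alpha\Delta)\le(1+D)^{2L}\le1.01$. Hence $\rho\ge t/800$.

If $t>1$, the verifier is also $(\sqrt L,\rho)$-tight, because $\operatorname{err}$ is nondecreasing. The first case then gives $\rho\ge1/800$. □

### Proof of Proposition 3

Let $T=13/\beta^2+1$. This number is odd, and $6T+4\le5\cdot10^5\alpha^2$. Lemma 4 gives $\tau\ge1-2e^{-6.5}>0.996$. So a board has floating-point executions that multiply its input by either sign and by a factor of at least $0.99$.

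Take a multigraph with $m\ge1$ edges, and recall that $\mathrm{OPT}\ge m/2$. Let $h$ be the least power of two with $h\ge\max(8,m,T)$. We define a *cut gadget* with input $y$ and depth $6T+4$:

- For every vertex $v$, a board with input $y$ produces $s_v$.
- For every edge $uv$, a neuron computes $d_{uv}=s_u/2-s_v/2$.
- For every edge $uv$, a board with input $d_{uv}$ produces $o_{uv}$.
- The output neuron adds all the $o_{uv}$.

The exact output is $0$.

**All $D$-executions are bounded.** Put $\Lambda=(1+D)^{4T+1}$. Then $|s_v|\le\Lambda|y|$ and
$$|d_{uv}|\le|s_u-s_v|/2+D\Lambda|y| .$$
The convex function $\sum_{uv}|s_u-s_v|/2$ attains its maximum over a cube at a vertex, so it is at most $\Lambda|y|\,\mathrm{OPT}$. It follows that $\sum_{uv}|d_{uv}|\le(1+2D)\Lambda|y|\,\mathrm{OPT}$. The output therefore has absolute value at most
$$(1+D)(1+2D)\Lambda^2\,\mathrm{OPT}\,|y|\le(1+D)^{2(6T+4)}\,\mathrm{OPT}\,|y| .$$

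**One floating-point execution is large.** Let $y>0$. Choose the signs of the vertex boards according to a maximum cut. For a cut edge, the two terms of $d_{uv}$ have the same sign, so $|d_{uv}|\ge0.99(1-\Delta)y$. Give each edge board the sign of its computed input. Then $o_{uv}\ge0.99|d_{uv}|\ge0$ for every edge. The output is at least
$$0.99^2(1-\Delta)^2\,\mathrm{OPT}\,y\ge0.97\,\mathrm{OPT}\,y .$$

**Composition.** Connect $N$ gadgets in series, pad to depth $L$ with identity neurons, and use the input $1$. The instance has polynomial size, and $p=O(\log n)$ by (3). Practical soundness and $(\alpha,1.02^N)$-tightness give
$$(0.97\,\mathrm{OPT})^N\le r\le1.02^N(1+D)^{2L}\,\mathrm{OPT}^N\le(1.0302\,\mathrm{OPT})^N .$$
Since $0.97\cdot1.0624>1.0302$, the value of $r$ decides (4).

**Backward sound verifiers.** Now $\Delta$-executions suffice as witnesses. Let $T$ be the least odd integer with $T\ge13.3\alpha^2$, so that $6T+4\le100\alpha^2$. Use a smaller switch, which makes two copies of $y$ and combines them with weights $\theta$ and $-\theta$, where $\theta>0$. Let $n$ be the resulting largest fan-in, and choose $p$ by the same rule as before.

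At any level $D'\le1$, the gain of this switch ranges exactly over $[-4\theta D',4\theta D']$. Choose a representable $\theta$ such that $\beta:=4\theta\Delta$ lies in $[0.99/\alpha,1/\alpha]$. Then the gain is at most $1$ in absolute value at level $\alpha\Delta$, and the gains $\pm\beta$ occur at level $\Delta$.

Part 1 of Lemma 4 holds as before. Part 2 holds with $\varepsilon=0$ for the $\Delta$-executions that perturb only the switches. Finally, $\beta^2T\ge13$, so the rest of the argument applies with $N=\lfloor t^2/100\rfloor$. □

### Proof of Proposition 4

Take an instance of (4) with $m$ edges. Let $h$ be the least power of two with $h\ge\max(8,m)$, and choose $p$ so that $\alpha\Delta\le D:=1/400$. The network has the input $1$ and the following layers.

- Layers 1 and 2 contain a switch with $\beta=1$ for every vertex $v$. Let $g_v\ge0$ be its output after the ReLU.
- Layer 3 computes $s_v=\operatorname{ReLU}(1-g_v)$.
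- Layer 4 computes $\operatorname{ReLU}(s_u-s_v)$ and $\operatorname{ReLU}(s_v-s_u)$ for every edge $uv$.
- Layer 5 adds these $2m$ values, subtracts a representable number $\lambda\in[1.04\kappa,1.05\kappa]$, and applies a ReLU.

The exact output is $0$.

The proof of Lemma 3(i) applies to these parameters as well, so floating-point executions realize every 0–1 vector $(s_v)$. If $\mathrm{OPT}\ge1.0624\kappa$, choose a maximum cut and subtract $\lambda$ last. The integer partial sums are exact and the output is positive, so $r>0$.

Suppose instead that $\mathrm{OPT}\le\kappa$. In every $D$-execution, $0\le s_v\le1+D$. By convexity, the values in layer 4 sum to at most
$$(1+D)\,\mathrm{OPT}+4mD(1+D)\le(1+D)(1+8D)\,\mathrm{OPT}.$$
The last pre-activation is thus at most
$$(1+D)^2(1+8D)\kappa-1.04(1-D)\kappa<0 .$$
Hence $\operatorname{err}(\alpha\Delta)=0$, and tightness forces $r=0$. So $r$ decides (4). □

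### Proof of Proposition 5

After the first layer, every interval has half-width at least $\Delta/\sqrt n$. For FPSoundSymbolic, these intervals are the coefficients of the single input. Widths add under interval addition, and they scale by $|\theta|$ under multiplication by $\theta$. Multiplication by $[1-\Delta,1+\Delta]$ and outward rounding can only enlarge an interval. Each further layer therefore multiplies the smallest half-width by at least $\sqrt n$, which gives $r\ge\Delta n^{(L-2)/2}$.

Every weight matrix has spectral norm $1$, and its perturbation has Frobenius norm at most $D\sqrt n$. Hence
$$\operatorname{err}(D)\le(1+D\sqrt n)^L-1\le2LD\sqrt n\qquad\text{when }LD\sqrt n\le1 .$$
For the last claim, put $D=\alpha\Delta$ and take $p$ large enough for this condition to hold. □

### Proof of Proposition 6

Let $x_1=x_2=1$. Layer 1 computes $y_i=x_1-x_2$ for $i=1,\dots,k$. Layer 2 computes $v=Hy$, where $H$ is an orthogonal Hadamard matrix of order $k$. Layer 3 makes two copies $v_i',v_i''$ of every $v_i$. The output is $\sum_i(v_i'-v_i'')$. Take $p$ so large that $D=\alpha\Delta$ satisfies $D\sqrt k\le1$.

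In a $D$-execution, $\|y\|_2\le2D\sqrt k$, so
$$\|v\|_1\le\sqrt k\,(1+D\sqrt k)\,\|y\|_2\le4Dk .$$
The output has absolute value at most $4D\|v\|_1$. Hence $\operatorname{err}(\alpha\Delta)\le16\alpha^2\Delta^2k$.

In $\Delta$-executions that perturb only layer 1, each $v_i$ can take every value in $[-2\Delta\sqrt k,2\Delta\sqrt k]$. For a connection $j$ into layer 3, the set $Q_j$ therefore contains the four points $(\pm2\Delta\sqrt k,\pm2\Delta^2\sqrt k)$. By convexity, it also contains $(0,\pm2\Delta^2\sqrt k)$.

Set $w_j=2\Delta^2\sqrt k$ on the connections into the $v_i'$, set $w_j=-2\Delta^2\sqrt k$ on those into the $v_i''$, and set $w_j=0$ elsewhere. In layers 1 and 2, the pairs $(z_j,w_j)$ are those of the exact execution. In layer 4, they are $(2\Delta^2\sqrt k,0)$, which occurs in a $\Delta$-execution. This point is therefore feasible, and its output is $4\Delta^2k^{3/2}$. Tightness gives $4\Delta^2k^{3/2}\le16\rho\alpha^2\Delta^2k$, which is the claim. □
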